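\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Analysis of Multilevel Monte Carlo in\\[1mm]
Approximate Bayesian Computation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns the result of Jasra, Jo, Nott, Shoemaker and Tempone that multilevel sequential Monte Carlo for approximate Bayesian computation (ABC) reaches a prescribed mean square error more cheaply than i.i.d.\ sampling at the smallest tolerance. We give a short, self-contained proof. The estimate of the importance weights takes a few lines in any dimension. The error bound follows from two elementary recursions, and needs no mixing assumption. The original proof uses a hypothesis that its statement omits, namely that simulated data stay a positive distance from the observed data. We make this hypothesis explicit, and show that the result is false if it is deleted.
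\end{abstract}

\section{Introduction}

We consider the computation of expectations under approximate Bayesian computation (ABC) posteriors. These replace an intractable likelihood by a comparison between simulated and observed data, at a tolerance $\epsilon>0$. Sampling becomes more expensive as $\epsilon$ decreases, which suggests applying the multilevel Monte Carlo (MLMC) method \cite{giles} to a sequence of tolerances. Jasra et al.\ \cite{jasra} do so with the multilevel sequential Monte Carlo (MLSMC) sampler of Beskos et al.\ \cite{beskos}; see \cite{warne} for an approach based on rejection sampling. The main result of \cite{jasra} is that, at a given mean square error (MSE), MLSMC costs less than i.i.d.\ sampling at the final tolerance.

The existing proof has three parts. The first is \cite[Proposition 3.1]{jasra}, which says that the normalized weights are $1+\mathcal{O}(\epsilon^2)$. It is proved for scalar data, by splitting the error into two terms and bounding the normalizing constants from above and below. The second is the MSE bound of \cite[Theorem 3.1]{beskos}. This rests on uniform mixing of the Markov kernels, time-uniform estimates for Feynman--Kac particle systems \cite{delmoral}, and a study of the covariances between levels; its assumptions are weakened in \cite{djl}. The third is a check that the resulting cross terms are negligible. We know of no later simplification of this argument.

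We replace all three parts. The normalized weight is a nearly constant function divided by its own mean, so no normalizing constant has to be estimated. The deviations of the weights from $1$ are then summable over the levels, so sampling errors can grow by at most a bounded factor, whether or not the kernels mix. This gives the classical MLMC bound, with no cross terms to check. No result from the papers above is assumed.

Some of the ingredients are borrowed. Pointwise two-sided bounds on the weights are used for an inverse problem in \cite[Section 4.1]{beskos}, and our identity \eqref{eq:step} is equation (10) there. Expansion in local sampling errors is a standard technique \cite{delmoral}. A backward induction over tail sums of the weight deviations appears, under mixing, in the work on normalizing constants \cite[Lemma 1]{djlz}. The sample sizes are those of \cite{giles}.

One correction to the statement is unavoidable. The proof in \cite[Appendix A]{jasra} uses the inequality ``$c\geq C$'', where $c$ is the squared distance between simulated and observed data. This is an additional hypothesis, and without it both the weight estimate and the cost comparison can fail. We therefore prove the weight estimate in every case of the original setting in which it is true, and the cost comparison under the hypothesis that the original proof uses. All numbered references to \cite{beskos,djlz,jasra} are to the arXiv versions.

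Section \ref{sec:ml} fixes the notation and the cost model. Section \ref{sec:smc} describes the algorithm, states the results and gives two examples. Section \ref{sec:summary} is a summary. Appendices \ref{app:weight} and \ref{app:main} contain the entire proof of the main result. The other appendices deal only with the role of the additional hypothesis.

\section{Multilevel ABC}\label{sec:ml}

\subsection{ABC Approximation}

Let $y\in\mathbb{R}^n$ be the data and $\pi$ a prior density on $\Theta\subseteq\mathbb{R}^d$. Given $\theta$, simulated data $u$ have Lebesgue density $f(u|\theta)$ on a Borel set $\mathcal{Y}\subseteq\mathbb{R}^n$. For tolerances $\epsilon_0>\epsilon_1>\cdots>0$, the ABC approximations of \cite[Section 3.2]{jasra} are the probability measures on $E=\mathcal{Y}\times\Theta$ given by
$$
\eta_l(d(u,\theta))=\frac{1}{Z_l}K_{\epsilon_l}(y,u)f(u|\theta)\pi(\theta)\,d(u,\theta),
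\qquad
K_\epsilon(y,u)=\prod_{i=1}^n\frac{\epsilon^2}{\epsilon^2+(y_i-u_i)^2}.
$$
Set
$$
\Delta=\inf_{u\in\mathcal{Y}}\ \min_{1\leq i\leq n}|y_i-u_i|.
$$
The inequality ``$c\geq C$'' of \cite{jasra}, read in each coordinate, is the condition $\Delta>0$.

We write $\mu(h)=\int h\,d\mu$. The supremum norm on $E$ is $\|\cdot\|_\infty$, and $\|\cdot\|_p$ with $p<\infty$ is the $\mathbb{L}_p$-norm of a random variable. All test functions are bounded and measurable. Constants $c,C\in(0,\infty)$ may change from line to line, but never depend on a level, on the number of levels, on the sample sizes or on the target accuracy.

\subsection{ML Methods}

The cost comparison in \cite{jasra} is made for a bounded function $\varphi$ of $\theta$, in the following setting.
\begin{itemize}
\item[\textbf{(A)}] $\epsilon_l=M^{-l}$ for a fixed $M>1$. There are $\alpha,\zeta>0$ such that the target value $\eta_\infty(\varphi)$ satisfies $|\eta_l(\varphi)-\eta_\infty(\varphi)|\leq C\epsilon_l^\alpha$, and such that one sample at level $l$ has a cost of order $\epsilon_l^{-\zeta}$.
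\end{itemize}
Unless stated otherwise, this cost applies both to an independent draw from $\eta_l$ and to one Markov move at level $l$.

Given $\varepsilon\in(0,1)$, take $L$ to be the least integer with $\epsilon_L^\alpha\leq\varepsilon$. The benchmark is the average of $\lceil\varepsilon^{-2}\rceil$ i.i.d.\ samples from $\eta_L$, which has MSE $\mathcal{O}(\varepsilon^2)$ and a cost of order $\varepsilon^{-2}\epsilon_L^{-\zeta}$. The multilevel sample sizes of \cite{jasra}, rounded up, are
\begin{equation}\label{eq:N}
N_l=\big\lceil\varepsilon^{-2}S_L\,\epsilon_l^{(4+\zeta)/2}\big\rceil,
\qquad
S_L=\sum_{l=0}^L\epsilon_l^{(4-\zeta)/2}.
\end{equation}

\section{Multilevel Sequential Monte Carlo for ABC}\label{sec:smc}

\subsection{Approach}

Let $G_l(u,\theta)=K_{\epsilon_{l+1}}(y,u)/K_{\epsilon_l}(y,u)$, and for $l\geq1$ let $M_l$ be a Markov kernel with $\eta_lM_l=\eta_l$. The sampler of \cite{beskos} starts from $\nu_0=\eta_0$. At level $l=0,\dots,L-1$ it draws $N_l$ particles which, given the past, are i.i.d.\ with law $\nu_l$. Writing $\mu_l$ for their empirical measure, it sets
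$$
\widehat\mu_l(h)=\frac{\mu_l(G_lh)}{\mu_l(G_l)},\qquad \nu_{l+1}=\widehat\mu_lM_{l+1}.
$$
The estimator is
$$
\widehat Y=\mu_0(\varphi)+\sum_{l=0}^{L-1}[\widehat\mu_l-\mu_l](\varphi).
$$

\subsection{Some Analysis}

Define
$$
D_l=\frac{Z_l}{Z_{l+1}}G_l-1,\qquad \delta_l=\|D_l\|_\infty,\qquad
r_l=\frac{\epsilon_l^2+\Delta^2}{\epsilon_{l+1}^2+\Delta^2}.
$$
In this notation, \cite[Proposition 3.1]{jasra} asserts that
\begin{equation}\label{eq:W}
\delta_l\leq C\epsilon_l^2\qquad\text{for all }l\geq0.
\end{equation}
It is essential that $C$ is independent of $L$, since $L\to\infty$ in the cost analysis. The next two results are proved in Appendices \ref{app:weight} and \ref{app:main}.

\begin{prop}\label{prop:weight}
For any $n\geq1$ and any decreasing tolerances, $\delta_l\leq r_l^n-1$. Hence \eqref{eq:W} holds whenever $r_l-1=\mathcal{O}(\epsilon_l^2)$, and in particular whenever $\Delta>0$.
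\end{prop}

\begin{theorem}\label{thm:main}
Suppose that $\Delta>0$ and $\epsilon_l=M^{-l}$, and let the $M_l$ be any $\eta_l$-invariant kernels.
\begin{itemize}
\item[(i)] For all $L\geq1$ and all $N_0,\dots,N_{L-1}\geq1$,
$$
\E\big[(\widehat Y-\eta_L(\varphi))^2\big]\leq C\|\varphi\|_\infty^2\sum_{l=0}^{L-1}\frac{\epsilon_l^4}{N_l}.
$$
\item[(ii)] Under (A), the choice \eqref{eq:N} gives $\E[(\widehat Y-\eta_\infty(\varphi))^2]=\mathcal{O}(\varepsilon^2)$ at a cost of
$$
\mathcal{O}\big(\varepsilon^{-2}S_L^2+\epsilon_L^{-\zeta}\big)=o\big(\varepsilon^{-2}\epsilon_L^{-\zeta}\big)
\qquad\text{as }\varepsilon\to0.
$$
If $\zeta\leq2\alpha$, the cost is $\mathcal{O}(\varepsilon^{-2}S_L^2)$.
\end{itemize}
\end{theorem}

The last assertion is the conclusion of \cite[Section 3.2]{jasra}, for the same estimator and sample sizes. The cost is $\mathcal{O}(\varepsilon^{-2})$ if $\zeta<4$, $\mathcal{O}(\varepsilon^{-2}\log^2\varepsilon)$ if $\zeta=4$, and $\mathcal{O}(\varepsilon^{-2-(\zeta-4)/\alpha})$ if $\zeta>4$. The compactness of $E$ and the mixing of the kernels, both assumed in \cite{jasra}, are not needed.

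The following converse shows that Proposition \ref{prop:weight} omits no valid case. The bound on the ratios of tolerances is a standing assumption of \cite{jasra}.

\begin{prop}\label{prop:converse}
If $\epsilon_l/\epsilon_{l+1}$ is bounded, then \eqref{eq:W} holds if and only if $r_l-1=\mathcal{O}(\epsilon_l^2)$. For $\epsilon_l=M^{-l}$ this is equivalent to $\Delta>0$, and $\Delta=0$ implies
$$
\liminf_{l\to\infty}\delta_l\geq\frac{M^2-1}{M^2+1}.
$$
\end{prop}

The condition $\Delta>0$ is restrictive. It excludes $y\in\mathcal{Y}$, and under it the limit of $\eta_l$ has density proportional to $\prod_i(y_i-u_i)^{-2}f(u|\theta)\pi(\theta)$. In Theorem \ref{thm:main}, $\eta_\infty(\varphi)$ is thus an expectation under that limit, and should not be identified with an exact posterior expectation. For $\Delta=0$ a weaker bound survives, under the mixing assumption (A2) of \cite{jasra}.

\begin{prop}\label{prop:mixing}
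Assume (A), with $\zeta$ referring only to the cost of the Markov moves, and let $\Delta\geq0$. Suppose there is a $\rho>0$ such that $M_l(x,\cdot)\geq\rho M_l(z,\cdot)$ for all $l\geq1$ and $x,z\in E$. Then $N_l=\lceil\varepsilon^{-2}(\epsilon_l/\epsilon_L)^{\zeta/2}\rceil$ gives an MSE of $\mathcal{O}(\varepsilon^2)$ at a cost of $\mathcal{O}(\varepsilon^{-2}\epsilon_L^{-\zeta})$.
\end{prop}

\subsection{Examples}

The first example shows that $\Delta>0$ cannot be deleted from Theorem \ref{thm:main}, and that the order in Proposition \ref{prop:mixing} cannot be improved in general. Take $n=1$, $\mathcal{Y}=[0,3]$, $y=0$, a uniform prior on $\Theta=[0,1]$, $\varphi(\theta)=\theta$ and
$$
f(u|\theta)=\tfrac12\mathbf{1}_{[0,1]}(u)+\tfrac{\theta}{2}\mathbf{1}_{(1,2]}(u)+\tfrac{1-\theta}{2}\mathbf{1}_{(2,3]}(u).
$$
The posterior mean is $\eta_\infty(\varphi)=1/2$. Let $\epsilon_l=M^{-l}$ and $M_l(x,\cdot)=\eta_l$, sampled by rejection from $f\pi$. The space is compact, $M^{-2}\leq G_l\leq1$, and the kernels mix perfectly.

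\begin{prop}\label{prop:counter}
In this example (A) holds with $\alpha=\zeta=1$. With the sample sizes \eqref{eq:N}, the MSE stays bounded away from zero as $\varepsilon\to0$. Moreover, any choice of $L$ and $N_0\geq\cdots\geq N_{L-1}\geq1$ with MSE at most $\varepsilon^2$ costs at least $c\varepsilon^{-3}$, which is the order of the i.i.d.\ benchmark.
\end{prop}

The second example is the state-space model of \cite[Section 3.3]{jasra}, for which also $\Delta=0$. Suppose that the $n$ observations lie in a non-degenerate compact interval $\mathsf{V}$, so that $\mathcal{Y}=\mathsf{V}^n$, and that the hidden states lie in a compact set $\mathsf{W}$. Let the initial, transition and observation densities be bounded above and away from zero, and assume the bias bound in (A). Let $M_l$ be one Gibbs sweep over the $n$ pairs of simulated observation and hidden state.

Up to factors bounded above and below, the $i$th full conditional is the normalized $i$th factor of $K_{\epsilon_l}$ times the uniform law on $\mathsf{W}$. This law does not involve the other sites, so the mixing assumption of Proposition \ref{prop:mixing} holds. Each factor of $K_{\epsilon_l}$ has an integral over $\mathsf{V}$ of order $\epsilon_l$. Rejection sampling from the model therefore costs $\mathcal{O}(\epsilon_l^{-1})$ per site, but has a cost of order $\epsilon_L^{-n}$ for an independent draw from $\eta_L$. By Proposition \ref{prop:mixing}, MLSMC costs $\mathcal{O}(\varepsilon^{-2}\epsilon_L^{-1})$, against $\varepsilon^{-2}\epsilon_L^{-n}$ for i.i.d.\ rejection sampling. So for $n\geq2$ MLSMC is indeed the cheaper method in this model, with the saving due to the Gibbs moves.

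\section{Summary}\label{sec:summary}

The cost bound of \cite{jasra} follows from a pointwise bound on the weights and two recursions. The recursions use only the geometric decay of $\delta_l$, so they also apply to MLSMC samplers outside ABC. For the ABC kernel studied here, with geometric tolerances, that decay is equivalent to $\Delta>0$. When $\Delta=0$ the multilevel saving can disappear, although cheap Markov moves can still give an advantage over rejection sampling.

\appendix

\section{Proof of Proposition \ref{prop:weight}}\label{app:weight}

\begin{proof}
The weight $G_l$ is a constant multiple of
$$
P_l(u)=\prod_{i=1}^n\frac{\epsilon_l^2+(y_i-u_i)^2}{\epsilon_{l+1}^2+(y_i-u_i)^2}\in[1,r_l^n].
$$
As $Z_{l+1}/Z_l=\eta_l(G_l)$, we get $1+D_l=P_l/\eta_l(P_l)\in[r_l^{-n},r_l^n]$, and so $\delta_l\leq r_l^n-1$. Since $\epsilon_l\leq\epsilon_0$, this is $\mathcal{O}(\epsilon_l^2)$ when $r_l-1$ is. If $\Delta>0$, then $r_l-1\leq\epsilon_l^2/\Delta^2$.
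\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
We may assume $\|\varphi\|_\infty\leq1$. Introduce the errors
$$
\xi_l=\mu_l-\nu_l,\qquad e_l=\mu_l-\eta_l,\qquad \widehat e_l=\widehat\mu_l-\eta_{l+1}.
$$
By invariance of the kernels and the definition of $\widehat Y$,
\begin{equation}\label{eq:errors}
e_0=\xi_0,\qquad e_{l+1}=\xi_{l+1}+\widehat e_lM_{l+1},\qquad
\widehat Y-\eta_L(\varphi)=\xi_0(\varphi)+\sum_{l=0}^{L-1}[\widehat e_l-e_l](\varphi).
\end{equation}
Given the past, $\xi_l(h)$ is an average of $N_l$ centred i.i.d.\ variables bounded by $2\|h\|_\infty$. Expanding its fourth power gives
\begin{equation}\label{eq:iid}
\|\xi_l(h)\|_2\leq\|\xi_l(h)\|_4\leq3\|h\|_\infty N_l^{-1/2}.
\end{equation}
We have $\widehat\mu_l(h)\mu_l(1+D_l)=\mu_l(h+D_lh)$, $\eta_{l+1}(h)=\eta_l(h+D_lh)$ and $\eta_l(D_l)=0$. Subtracting, and writing $T_lh=D_l\,(h-\eta_{l+1}(h))$, we obtain
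\begin{equation}\label{eq:step}
[\widehat e_l-e_l](h)=e_l(D_lh)-e_l(D_l)\,\widehat\mu_l(h)=e_l(T_lh)-e_l(D_l)\,\widehat e_l(h).
\end{equation}
Finally, put $v^2=\sum_{l<L}\epsilon_l^4/N_l$, and note that Proposition \ref{prop:weight} and $\epsilon_l=M^{-l}$ give
\begin{equation}\label{eq:prod}
\prod_{k\geq l}(1+2\delta_k)\leq\exp(C\epsilon_l^2)\leq1+C\epsilon_l^2.
\end{equation}

\medskip\noindent\textbf{Forward recursion.}
Let $a_l=\sup_{\|h\|_\infty\leq1}\|e_l(h)\|_4$, so that $a_l\leq2$. The first form of \eqref{eq:step} yields
\begin{equation}\label{eq:hat}
\|\widehat e_l(h)\|_4\leq(1+2\delta_l)\,a_l\|h\|_\infty.
\end{equation}
By \eqref{eq:errors} and \eqref{eq:iid}, $a_0\leq3N_0^{-1/2}$ and $a_{l+1}\leq(1+2\delta_l)a_l+3N_{l+1}^{-1/2}$. Hence $a_l\leq C\sum_{k\leq l}N_k^{-1/2}$ by \eqref{eq:prod}. Since $N_k^{-1/2}\leq v\epsilon_k^{-2}$, it follows that
\begin{equation}\label{eq:a}
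a_l\leq C\min(1,v\epsilon_l^{-2}).
\end{equation}

\medskip\noindent\textbf{Backward recursion.}
Define deterministic functions by
$$
g_{L-1}=0,\qquad h_l=g_l+T_l(\varphi+g_l),\qquad g_{l-1}=M_lh_l.
$$
Then $1+\|h_l\|_\infty\leq(1+2\delta_l)(1+\|g_l\|_\infty)$ and $\|g_{l-1}\|_\infty\leq\|h_l\|_\infty$. By \eqref{eq:prod}, both $\|h_l\|_\infty$ and $\|g_l\|_\infty$ are at most $C\epsilon_l^2$. The second form of \eqref{eq:step}, applied to $h=\varphi+g_l$, reads
$$
[\widehat e_l-e_l](\varphi)=e_l(h_l)-\widehat e_l(g_l)-e_l(D_l)\,\widehat e_l(\varphi+g_l).
$$
By \eqref{eq:errors}, $e_l(h_l)-\widehat e_{l-1}(g_{l-1})=\xi_l(h_l)$ for $l\geq1$. Summing over $l$ therefore gives
$$
\widehat Y-\eta_L(\varphi)=\xi_0(\varphi)+\sum_{l=0}^{L-1}\xi_l(h_l)-\sum_{l=0}^{L-1}e_l(D_l)\,\widehat e_l(\varphi+g_l).
$$
The $\xi_l(h_l)$ are martingale differences, hence orthogonal. By \eqref{eq:iid} and $\epsilon_0=1$, the first two terms thus have $\mathbb{L}_2$-norm at most $Cv$. By the Cauchy--Schwarz inequality, \eqref{eq:hat} and \eqref{eq:a}, the third has $\mathbb{L}_2$-norm at most
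$$
C\sum_{l<L}\delta_la_l^2\leq C\sum_{l\geq0}\min(\epsilon_l^2,v^2\epsilon_l^{-2})\leq Cv.
$$
For the last step, split the sum according to whether $\epsilon_l^2\leq v$: each part is a geometric series with terms at most $v$. This proves (i).

\medskip\noindent\textbf{Cost.}
With \eqref{eq:N} we have $v\leq\varepsilon$, so (i) and (A) give an MSE of $\mathcal{O}(\varepsilon^2)$. The cost is of order
$$
\sum_{l<L}N_l\epsilon_l^{-\zeta}\leq\varepsilon^{-2}S_L^2+C\epsilon_L^{-\zeta}.
$$
For $\zeta<4$, $\zeta=4$ and $\zeta>4$, $S_L^2$ is respectively $\mathcal{O}(1)$, $\mathcal{O}(L^2)$ and $\mathcal{O}(\epsilon_L^{4-\zeta})$, so it is always $o(\epsilon_L^{-\zeta})$. If $\zeta\leq2\alpha$, then $\epsilon_L^{-\zeta}\leq C\varepsilon^{-\zeta/\alpha}\leq C\varepsilon^{-2}S_L^2$. This proves (ii).
\end{proof}

Equations \eqref{eq:errors}--\eqref{eq:step} and \eqref{eq:hat} do not use $\Delta>0$, and we reuse them below.

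\section{Proof of Proposition \ref{prop:converse}}

\begin{proof}
Sufficiency is Proposition \ref{prop:weight}. For necessity, note that $\mathcal{Y}$ has positive Lebesgue measure, so it contains a point $u^*$ with $u_i^*\neq y_i$ for every $i$. Then $P_l(u^*)\leq1+C\epsilon_l^2$. Every factor of $P_l$ is at least $1$, so the definition of $\Delta$ gives $\sup P_l\geq r_l$. As $P_l/\eta_l(P_l)$ takes values in $[1-\delta_l,1+\delta_l]$,
\begin{equation}\label{eq:lower}
(1-\delta_l)\,r_l\leq(1+\delta_l)P_l(u^*)\leq(1+\delta_l)(1+C\epsilon_l^2).
\end{equation}
Since $r_l\leq(\epsilon_l/\epsilon_{l+1})^2$ is bounded, \eqref{eq:W} forces $r_l-1=\mathcal{O}(\epsilon_l^2)$. If $\epsilon_l=M^{-l}$ and $\Delta=0$, then $r_l=M^2$, and letting $l\to\infty$ in \eqref{eq:lower} gives the stated lower bound.
\end{proof}

\section{Proof of Proposition \ref{prop:mixing}}

\begin{proof}
We use the usual telescoping argument of \cite{delmoral}. Fix $l$, let $Q_l$ be the identity, and set $Q_kh=G_k\,M_{k+1}(Q_{k+1}h)$ for $k<l$. Since $M^{-2n}\leq G_k\leq1$, the mixing assumption gives $\sup Q_k1\leq M^{2n}\rho^{-1}\inf Q_k1$.

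For $\|h\|_\infty\leq1$, put $b_k=\nu_k(Q_kh)/\nu_k(Q_k1)\in[-1,1]$ for $k\leq l$, and $b_{l+1}=\mu_l(h)$. Then $b_0=\eta_l(h)$ and $b_{k+1}=\mu_k(Q_kh)/\mu_k(Q_k1)$, so that
$$
e_l(h)=\sum_{k=0}^l(b_{k+1}-b_k)=\sum_{k=0}^l\frac{\xi_k(Q_kh)-b_k\,\xi_k(Q_k1)}{\mu_k(Q_k1)}.
$$
By \eqref{eq:iid}, $a_l\leq C\sum_{k\leq l}N_k^{-1/2}\leq C\varepsilon(\epsilon_L/\epsilon_l)^{\zeta/4}$. As $\delta_l\leq M^{2n}-1$, equations \eqref{eq:errors} and \eqref{eq:step} give $\|\widehat Y-\eta_L(\varphi)\|_2\leq C\sum_{l<L}a_l\leq C\varepsilon$. The bias of $\eta_L(\varphi)$ is $\mathcal{O}(\varepsilon)$ by (A). The cost is at most $C\varepsilon^{-2}\epsilon_L^{-\zeta/2}\sum_{l<L}\epsilon_l^{-\zeta/2}\leq C\varepsilon^{-2}\epsilon_L^{-\zeta}$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}

\begin{proof}
\textbf{Rates.}
On the three pieces of $\mathcal{Y}$, the marginal density of $u$ under $f\pi$ is $1/2$, $1/4$ and $1/4$. Hence $\epsilon_l/4\leq Z_l\leq\epsilon_l$, and $\zeta=1$. Under every $\eta_l$, the conditional density of $\theta$ given $u$ is respectively $1$, $2\theta$ and $2(1-\theta)$. These have means $1/2$, $2/3$ and $1/3$, and variances at least $1/18$. Thus
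$$
\eta_l(\varphi)-\frac12=\frac{1}{24Z_l}\int_1^2\big[K_{\epsilon_l}(0,u)-K_{\epsilon_l}(0,u+1)\big]du\in[c\epsilon_l,C\epsilon_l],
$$
because the integrand lies between constant multiples of $\epsilon_l^2$. So $\alpha=1$.

\medskip\noindent\textbf{Variance.}
With $t=u/\epsilon_l$ we have $G_l=(1+t^2)/(1+M^2t^2)$. Under $\eta_l$ the density of $t$ is at least $1/4$ on $[0,1]$, so $\Var_{\eta_l}(G_l)\geq c$. All the particles $X_l^i=(u_l^i,\theta_l^i)$ are independent. Let $W_l^i=G_l(X_l^i)/\sum_jG_l(X_l^j)$. Given all the $u_l^i$, the estimator is a linear combination of the independent $\theta_l^i$, with coefficients $W_0^i$ at level $0$ and $W_l^i-1/N_l$ at level $l\geq1$. Now $\sum_i(W_0^i)^2\geq1/N_0$ and, since $G_l\leq1$,
$$
\E\sum_i\Big(W_l^i-\frac1{N_l}\Big)^2\geq\frac{1}{N_l^2}\,\E\sum_i\big(G_l(X_l^i)-\mu_l(G_l)\big)^2=\frac{N_l-1}{N_l^2}\Var_{\eta_l}(G_l).
$$
Consequently
\begin{equation}\label{eq:varlow}
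\Var(\widehat Y)\geq c\Big(\frac1{N_0}+\sum_{l\geq1:\,N_l\geq2}\frac1{N_l}\Big).
\end{equation}

\medskip\noindent\textbf{The sample sizes \eqref{eq:N}.}
Before rounding, they decrease by a factor $M^{5/2}$ per level, from at least $\varepsilon^{-2}$ at level $0$ to $\mathcal{O}(\varepsilon^{1/2})$ at level $L-1$. For small $\varepsilon$, some level therefore has $2\leq N_l\leq\lceil M^{5/2}\rceil$, and \eqref{eq:varlow} bounds the MSE below by a constant.

\medskip\noindent\textbf{Other sample sizes.}
A level $l\geq1$ with one particle contributes zero to $\widehat Y$. By reducing $L$, we may assume that there is no such level. If the MSE is at most $\varepsilon^2$, then $s=\sum_{l<L}1/N_l\leq C\varepsilon^2$ by \eqref{eq:varlow}. Here $e_l=\xi_l$ is centred and $\delta_l\leq M^2-1$. Taking expectations in \eqref{eq:errors} and in the second form of \eqref{eq:step}, and using \eqref{eq:iid} and \eqref{eq:hat}, we get $|\E\widehat Y-\eta_L(\varphi)|\leq Cs$. Hence
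$$
c\epsilon_L\leq|\eta_L(\varphi)-1/2|\leq\varepsilon+Cs\leq C\varepsilon.
$$
As $N_{L-1}\geq1/s\geq c\varepsilon^{-2}$, the last level alone costs at least $cN_{L-1}\epsilon_{L-1}^{-1}\geq c\varepsilon^{-3}$.
\end{proof}

\end{document}
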